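# Limits on Multiplier Updates in Augmented Lagrangian Methods under Dual Quadratic Growth

Claude

*Autonomous unpublished manuscript*

**Abstract**

For the augmented Lagrangian method in generalized nonlinear programming, Rockafellar obtained the linear convergence factor $(1+b^2c^2)^{-1/2}$ for the multipliers. Here $b$ is a quadratic growth constant of the local dual problem, and $c$ is the excess of the penalty parameter over the level $\bar r$ of variational sufficiency. A longer step, depending on $b$, is shown to lower the factor to $1/(1+2bc)$. When $2b\bar r<1$ and $bc\ge(\sqrt5-1)/4$, no deterministic rule that updates the multipliers from the solutions, values and residuals of the subproblems can guarantee a better factor in all dimensions. This lower bound is exact for every number of iterations and allows the penalties to be chosen adaptively within that range. With bounded penalties it also holds asymptotically, up to an arbitrarily small loss, on a single finite-dimensional problem. The constant $(\sqrt5-1)/4$ is sharp: below it, momentum does better on the same class of problems. A by-product is the exact deterministic complexity of high-dimensional smooth convex minimization under quadratic growth, for condition numbers up to $(3+\sqrt5)/2$.

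**Keywords:** *augmented Lagrangian method, multiplier stepsizes, proximal point algorithm, strong variational sufficiency, quadratic growth, lower complexity bounds*

## 1 Introduction

An iteration of the multiplier method of Hestenes [6] and Powell [14] has an expensive half, in which an augmented Lagrangian is minimized, and a cheap half, in which the multipliers are updated. This paper asks how much can be gained by doing the cheap half as well as possible.

The setting is that of Rockafellar [17]. The problem is

$$(P)\qquad \text{minimize }\ \varphi(x,u)=f_0(x)+g(F(x)+u)\ \text{ subject to }\ u=0,$$

with $f_0$ and $F$ smooth and the model function $g$ closed, proper and convex. Put

$$\varphi_r(x,u)=\varphi(x,u)+\tfrac r2|u|^2,\qquad l_r(x,y)=\min_u\{\varphi_r(x,u)-y\cdot u\}.$$

The minimizing $u$ is $-\nabla_y l_r(x,y)$. The augmented Lagrangian method (ALM) iterates

$$x^{k+1}\approx\operatorname*{argmin}_{x\in\mathcal X}l_{r_k}(x,y^k),\qquad y^{k+1}=y^k+r_k'\nabla_y l_{r_k}(x^{k+1},y^k).\tag{1.1}$$

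**Local duality and the known rate.** The rates in [17] are derived under *strong variational sufficiency* at a level $\bar r>0$. This asks $\varphi_{\bar r}$ to behave like a strongly convex function in a primal-dual neighborhood of a solution $\bar x$ and a multiplier $\bar y$. The multipliers are then sought in the set $Z$ of maximizers, over a neighborhood $\mathcal Y$, of the concave function

$$\widehat h(y)=\min_{x\in\mathcal X}l_{\bar r}(x,y).$$

Write $c_k=r_k-\bar r$. With the *shortened* step $r_k'=c_k$, the iteration (1.1) is the proximal point algorithm for $\widehat h$. Suppose that $c_k\to c$ and

$$\widehat h(y)\le\max\widehat h-b\operatorname{dist}^2(y,Z)\quad\text{for $y$ near $\bar y$}.\tag{1.2}$$

Then [17, Theorem 3.2] gives Q-linear convergence of $\operatorname{dist}(y^k,Z)$ with the factor $(1+b^2c^2)^{-1/2}$. The same paper suggests that the shortened step may improve on the traditional step $r_k'=r_k$.

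**Multiplier rules.** To find out how far that factor can be lowered, we admit much more than a choice of stepsize. A *multiplier rule* selects $y^k$ and $r_k>\bar r$ for $k=0,1,\dots$, and is then told

$$x^{k+1}=\operatorname*{argmin}_x l_{r_k}(x,y^k),\qquad l_{r_k}(x^{k+1},y^k),\qquad \nabla_y l_{r_k}(x^{k+1},y^k).\tag{1.3}$$

Its selections are arbitrary deterministic functions of all earlier answers. It may know $\bar r$, $b$, $f_0$, $F$ and a bound $R$ on $|\bar y|$, but it learns about $g$ only through (1.3). Variable stepsizes, momentum, restarts, quasi-Newton updates and bundle updates are all of this kind. Updates that use second derivatives of $g$ are not.

Let $\mathcal P(\bar r,b)$ be the class of problems $(P)$, in any dimensions, such that:

- $\varphi_{\bar r}$ is strongly convex on the whole space;
- there is a unique multiplier $\bar y$;
- (1.2) holds for all $y$, with $\mathcal X$ and $\mathcal Y$ the whole spaces.

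These problems satisfy the assumptions of [17] with no need for localization. Define

$$\beta_0=\frac{\sqrt5-1}{4}\approx0.309,\qquad 
\rho_*(\beta)=\begin{cases}1/(1+2\beta)&\text{if }\beta\ge\beta_0,\\[2pt] 1-\sqrt{\beta/2}&\text{if }0<\beta<\beta_0.\end{cases}\tag{1.4}$$

**Theorem 1.1** (exact worst-case error).

(a) *On $\mathcal P(\bar r,b)$, the method (1.1) with exact minimization and the steps*

$$r_k'=c_k+\frac{c_k}{1+2bc_k}\tag{1.5}$$

*satisfies $|y^N-\bar y|\le|y^0-\bar y|\prod_{k<N}(1+2bc_k)^{-1}$.*

(b) *Let $2b\bar r<1$, $N\ge1$, $R>0$ and $\varepsilon\in(0,1)$. For every multiplier rule that keeps $bc_k\ge\beta_0$, there is a problem in $\mathcal P(\bar r,b)$ with $|\bar y|\le R$ on which*

$$|y^N-\bar y|\ \ge\ (1-\varepsilon)R\prod_{k<N}\frac1{1+2bc_k}.$$

*The problem has $2N+1$ variables, quadratic $f_0$, linear $F$ and polyhedral $g$.*

Since the $c_k$ need not be bounded, this also fixes the best speed of superlinear convergence that can be guaranteed in all dimensions. The rates in [17] are asymptotic, however, while the problem in (b) grows with $N$. The next result removes that discrepancy.

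**Theorem 1.2** (asymptotic lower bound in fixed dimension). *Let $2b\bar r<1$, $c>0$ and $0<\rho<\rho_*(bc)$. There is a dimension $n$ with the following property. For every multiplier rule that keeps $c_k\le c$, some problem in $\mathcal P(\bar r,b)$ with $n$ variables has, for a constant $C>0$,*

$$|y^k-\bar y|\ge C\rho^k\quad\text{for all }k.$$

The threshold $\beta_0$ is intrinsic. For every $bc<\beta_0$, Theorem 5.1 supplies a rule whose rate on $\mathcal P(\bar r,b)$ is strictly smaller than $1/(1+2bc)$. Thus, when $2b\bar r<1$ and the penalty is constant, the simple step (1.5) is optimal among all multiplier rules *if and only if* $bc\ge\beta_0$.

**Consequences for stepsizes.** The gain from (1.5) persists in the local framework of [17], with inexact minimization and nonunique multipliers (Theorem 2.2). When $2b\bar r<1$, the shortened step is never optimal in the worst case, and for large penalties the traditional step beats it (Example 5.2). As $c\to\infty$, the worst-case factors of the shortened and optimal steps behave like $1/(bc)$ and $1/(2bc)$. That of the traditional step is asymptotically at most $(1-b\bar r)/(bc)$.

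**Earlier work.** Factors of the form $(1+b^2c^2)^{-1/2}$ come from the theory of monotone mappings [16, 9]. Relaxed steps and sharpness were studied in that theory by Pennanen [13] and by Tao and Yuan [18]. Bertsekas [2, Sec. 2.3] optimized the multiplier stepsize when the dual function is twice differentiable. Further upper bounds under growth conditions are in [5, 8, 11].

As far as we know, the best lower bound previously available for arbitrary methods under convexity and quadratic growth is the one inherited from *strongly* convex functions. Drori and Taylor [3] determined that bound exactly, and its rate is attained in [20]. In proximal terms the rate is $1-\sqrt{2\beta/(1+2\beta)}$ with $\beta=bc$. This is strictly smaller than $\rho_*(\beta)$ for every $\beta>0$, so quadratic growth is strictly harder than strong convexity at every condition number.

Our proof uses a resisting oracle in the tradition of Nemirovski and Yudin [12], together with convex interpolation as in [19]. Its closest relative is the argument of Guille-Escuret, Goujaud, Ibrahim and Mitliagkas [4]. They proved gradient descent optimal under a restricted secant inequality and an upper error bound by keeping a sphere of possible solutions alive. Their assumptions compare each answer only with the solution. Here every answer must also be consistent, through convexity, with every other answer. We obtain such answers from a minimax theorem, in the spirit of extension theorems for monotone mappings [10].

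**Outline.** Section 2 analyzes the longer step. Section 3 proves lower bounds for proximal queries to a convex function, and Section 4 transfers them to $(P)$. Section 5 treats the threshold $\beta_0$, the two earlier stepsizes and gradient methods.

## 2 Convergence with a longer multiplier step

For a closed proper convex function $\psi$ and $c>0$, let

$$P_c(y)=\operatorname*{argmin}_p\Big\{\psi(p)+\frac1{2c}|p-y|^2\Big\}.$$

Thus $p=P_c(y)$ means that $(y-p)/c\in\partial\psi(p)$.

**Lemma 2.1** (one relaxed proximal step). *Let $\min\psi=0$, $Z=\operatorname{argmin}\psi$ and $d=\operatorname{dist}(\cdot,Z)$. Suppose that $p=P_c(y)$ satisfies $\psi(p)\ge b\,d(p)^2$, and put $\beta=bc$. For $t\in[0,1]$, the point $y^+=p+t(p-y)$ has*

$$d(y^+)\le\max\Big\{t,\ \frac{1-t\beta}{1+\beta}\Big\}\,d(y).\tag{2.1}$$

*The factor is least for $t=1/(1+2\beta)$, where it equals $t$.*

**Proof.** Let $w=y-p$. For every $z\in Z$,

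$$w\cdot(p-z)\ge c\psi(p)\ge\beta d(p)^2.$$

In particular, $|w|^2=\beta^2d(p)^2+E$ with $E\ge0$. Taking for $z$ the projection of $y$ on $Z$ gives

$$d(y)^2=|p-z+w|^2\ge(1+\beta)^2d(p)^2+E.$$

Taking the projection of $p$ instead gives

$$d(y^+)^2\le|p-z-tw|^2\le(1-t\beta)^2d(p)^2+t^2E.$$

Since $(t\beta-1)/(1+\beta)\le t$, these two estimates imply (2.1). □

**Proof of Theorem 1.1(a).** The function $\pi(u)=\inf_x\varphi_{\bar r}(x,u)$ is closed, proper and convex, with $\pi^*=-\widehat h$. The vector $u=-\nabla_y l_{r_k}(x^{k+1},y^k)$ minimizes $\pi(u)+\frac{c_k}2|u|^2-y^k\cdot u$. Hence $u\in\partial\pi^*(y^k-c_ku)$. For $\psi=\max\widehat h-\widehat h$, this says

$$y^k+c_k\nabla_y l_{r_k}(x^{k+1},y^k)=P_{c_k}(y^k).\tag{2.2}$$

Apply Lemma 2.1 with $t=1/(1+2bc_k)$. □

For the local version, let $e_k$ be the error in function value in the minimization in (1.1). We use the stopping criterion [17, (1.15b)]:

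$$(2r_k'e_k)^{1/2}\le\varepsilon_k\min\{1,|y^{k+1}-y^k|\},\qquad\textstyle\sum_k\varepsilon_k<\infty.\tag{2.3}$$

According to [17, (2.19)], the two sides of (2.2) differ in norm by at most $(2c_ke_k)^{1/2}$ when $P_{c_k}(y^k)\in\operatorname{int}\mathcal Y$. Here $\psi$ is taken to be $\infty$ outside $\mathcal Y$. Local convergence is covered by [17, Theorem 2.4], whose stepsize conditions are $1\le r_k'/c_k<2$ and $\limsup r_k'/c_k<2$. The steps (1.5) meet them when $c_k$ stays away from $0$.

**Theorem 2.2** (local rate with inexact minimization). *Under variational sufficiency at level $\bar r$, let (1.1) be executed with (1.5) and (2.3), and let $c_k\to c\in(0,\infty]$. Suppose that $y^k\to\bar y\in Z\cap\operatorname{int}\mathcal Y$ and that (1.2) holds. Then*

$$\operatorname{dist}(y^{k+1},Z)\le\Big(\frac1{1+2bc}+o(1)\Big)\operatorname{dist}(y^k,Z).$$

**Proof.** The points $p^k=P_{c_k}(y^k)$ satisfy $|p^k-\bar y|\le|y^k-\bar y|$. So for large $k$ they lie in $\operatorname{int}\mathcal Y$ and Lemma 2.1 applies. Let $y^+$ be the point in that lemma for $t=1/(1+2bc_k)$. Then

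$$|y^{k+1}-y^+|\le2(2c_ke_k)^{1/2}\le2\varepsilon_k|y^{k+1}-y^k|.$$

Also $|y^+-y^k|\le2|p^k-y^k|\le2d(y^k)$. Therefore $|y^{k+1}-y^+|\le4\varepsilon_kd(y^k)/(1-2\varepsilon_k)$ for large $k$, and (2.1) completes the proof. □

## 3 Lower bounds for proximal queries

Fix $b>0$. Let $\mathcal G_n(b)$ consist of the closed proper convex functions $\psi$ on $\mathbb R^n$ having a point $\bar p$ with

$$\psi(\bar p)=0,\qquad\psi(p)\ge b|p-\bar p|^2\quad\text{for all }p.$$

A *proximal query* is a pair $(y,c)$, and its answer consists of $p=P_c(y)$ and $\psi(p)$. A *procedure* chooses its queries deterministically from the earlier answers.

We will invent the answers before fixing $\psi$, while keeping a whole disc of candidates for $\bar p$. A *disc* of radius $R$ is a set

$$D=z+R(\mathbb B\cap V),$$

where $\mathbb B$ is the closed unit ball and $V$ is a subspace. For a point $p$, let $p_V$ and $p_\perp$ be the components of $p-z$ in $V$ and $V^\perp$, and put $M_D(p)=\max_{z'\in D}|p-z'|$. Given $\tau\in(0,1)$, $\kappa\ge1$ and $\eta\ge0$, define

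$$H_D(p)=b\Big[\max\{|p_\perp|^2,\tau R^2\}+|p_V|^2+2\kappa R|p_V|+R^2+2\eta M_D(p)\Big].\tag{3.1}$$

This function is convex, and $H_D\ge bM_D^2$. The parameter $\tau$ keeps the reported values from falling too quickly. The parameters $\kappa$ and $\eta$ will allow dimensions to be reused.

A *record* is a finite family of triples $(p_j,a_j,v_j)$, to be read as points, subgradients and values. Put $\ell_j(p)=v_j+a_j\cdot(p-p_j)$. The record is *compatible* with $D$ if, for all $i$ and $j$,

$$\ell_j(p_i)\le v_i,\qquad \ell_j\le0\ \text{ on }D+\eta\mathbb B,\qquad v_j\ge H_D(p_j).\tag{3.2}$$

Each answer will shrink the radius by a factor $\rho\in(0,1)$. For $\beta>0$, set

$$\alpha=\sqrt{1-\rho^2},\qquad\gamma=\frac{\alpha}{1+\rho},\qquad\Gamma=\frac{\gamma(\alpha-\gamma)}\beta=\frac{\rho(1-\rho)}{\beta(1+\rho)}.$$

The *margin* $\mu$ of the triple $(\beta,\rho,\tau)$ is the least of the three numbers

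$$\begin{aligned}
\mu_1&=2\alpha\gamma+\tau-1=1+\tau-2\rho,\\
\mu_2&=\Gamma+2\alpha\gamma-\gamma^2-1=\Gamma-\frac{2\rho^2}{1+\rho},\\
\mu_3&=\min_{0\le s\le1}\{\Gamma s^2+(1+\tau)(\alpha^2-s)\}.
\end{aligned}\tag{3.3}$$

**Lemma 3.1** (parameters with nonnegative margin). *Let $\rho=\rho_*(\beta)$. The margin is nonnegative for $\tau=\sqrt5-2$ if $\beta\ge\beta_0$, and for $\tau=2\rho-1$ if $\beta<\beta_0$.*

**Proof.** Put $\rho_0=1/(1+2\beta_0)=(\sqrt5-1)/2$, so that $\rho_0(1+\rho_0)=1$.

In the first case, $\rho\le\rho_0$ and $1+\tau=2\rho_0$, which gives $\mu_1\ge0$. Next, $\Gamma=2\rho^2/(1+\rho)\ge(1+\tau)\rho^2$. Thus $\mu_2=0$, and $\mu_3\ge0$ follows from

$$\rho^2s^2+\alpha^2-s=(1-s)\big(1-\rho^2(1+s)\big)\ge0.$$

In the second case, $\rho>1/2$, $\mu_1=0$ and $\Gamma=\rho/(2\alpha^2)$. The inequality $\mu_2\ge0$ reduces to $4\rho(1-\rho)\le1$. The expression minimized in $\mu_3$ equals $\Gamma(s-2\alpha^2)^2$. □

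**Lemma 3.2** (answering one more query). *Let $(\beta,\rho,\tau)$ have margin $\mu\ge0$, and let $\kappa\ge1+1/(2\beta)$. Suppose that a record is compatible with a disc $D$ of radius $R$ and dimension at least $3$, where*

$$\eta\le R\min\Big\{\sqrt\tau,\ \frac{\mu}{2\kappa+10}\Big\}.\tag{3.4}$$

*Let $(y,c)$ be a query with $bc\le\beta$. Then there are a disc $D'\subset D$ and a triple $(p,a,v)$ with $p+ca=y$ such that the enlarged record is compatible with $D'$. The disc $D'$ has radius $\rho R$ and dimension at least $\dim D-2$, and $\operatorname{dist}(y,D')\ge\alpha R$.*

**Proof.** Translate and rescale so that $z=0$ and $R=1$. Replacing $V$ by $V\cap y^\perp$ does not increase $D$ or $H_D$, so we may assume that $y\perp V$. Choose a unit vector $e\in V$, and put

$$V'=V\cap e^\perp,\qquad D'=\alpha e+\rho(\mathbb B\cap V').$$

This disc has the stated geometric properties.

*Step 1: reduction by minimax.* Let $\ell=\max_j\ell_j$, with $\ell\equiv-\infty$ for an empty record, and let $\Lambda=\max\{\ell,H_{D'}\}$. Let $U$ be the convex hull of the points $(p_j,v_j)$ and the set $(D'+\eta\mathbb B)\times\{0\}$. We will prove that

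$$\text{for each }(w,\omega)\in U\text{ there is }p\text{ with }\quad\omega+\tfrac1c(y-p)\cdot(p-w)\ge\Lambda(p).\tag{3.5}$$

The left side minus the right side is finite and continuous, concave in $p$, and affine in $(w,\omega)$. The set $U$ is compact, and the difference tends to $-\infty$ uniformly on $U$ as $|p|\to\infty$. By the minimax theorem [15, Corollary 37.3.2], a single $p$ therefore works for all of $U$.

For that $p$, put $a=(y-p)/c$ and $v=\Lambda(p)$. Then $v\ge\ell(p)$, $v\ge H_{D'}(p)$, and

$$v+a\cdot(w-p)\le\omega\quad\text{for all }(w,\omega)\in U.$$

These are all the conditions in (3.2) that involve the new triple.

*Step 2: a point $p$ for a given $(w,\omega)$.* Write

$$w=\sigma\hat p+s(\alpha e+\zeta+o),\qquad\omega=\sigma\hat v,\qquad\sigma=1-s\in[0,1].$$

Here $(\hat p,\hat v)$ is a convex combination of the recorded pairs, $\zeta\in\rho(\mathbb B\cap V')$, and $|o|\le\eta$. For an empty record, $\sigma=0$ and the terms multiplied by $\sigma$ are omitted. By convexity,

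$$\hat v\ge\ell(\hat p),\qquad\hat v\ge H_D(\hat p).\tag{3.6}$$

Decompose $X=\sigma\hat p+so$ as $X_\perp+\xi e+X'$, with $X_\perp\in V^\perp$ and $X'\in V'$. Choose $t\in[\gamma,\alpha]$ to minimize $|\xi+st|$, and $\lambda\in[0,1]$ to minimize $|X'+s\lambda\zeta|$. Put

$$q=te+\lambda\zeta\in D,\qquad p=X+sq=\sigma\hat p+s(q+o).$$

Let $p_e=\xi+st$ and $p'=X'+s\lambda\zeta$. If $\xi+s\gamma\ge0$, then $p_e=\xi+s\gamma$. Otherwise $\xi+s\gamma\le p_e\le0$. In both cases,

$$|p_e-s\gamma|\le|\xi|,\qquad|p'|\le|X'|.\tag{3.7}$$

Because $w-p\in V$ and $y\perp V$, we have

$$G:=(y-p)\cdot(p-w)=s(\alpha-t)p_e+s(1-\lambda)\,\zeta\cdot p'.$$

Both terms are nonnegative by the minimizing choices of $t$ and $\lambda$. The first is also at least $s(\alpha-\gamma)(\xi+s\gamma)$. Hence

$$G\ge0,\qquad\frac G{bc}\ge\frac G\beta\ge\Gamma s^2-\frac{\alpha|\xi|}\beta.\tag{3.8}$$

Since $q+o\in D+\eta\mathbb B$, convexity gives $\ell(p)\le\sigma\hat v\le\omega+G/c$. To get (3.5), it remains to show that

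$$H_{D'}(p)\le\omega+G/c.\tag{3.9}$$

*Step 3: verification of (3.9).* Put

$$T=\max\{|\hat p_\perp|,\sqrt\tau\},\qquad\Delta=(\xi^2+|X'|^2)^{1/2},\qquad K=\max\{|X_\perp|^2+(\alpha-s\gamma)^2,\ \tau\rho^2\}.$$

From (3.1) and (3.7),

$$\frac{H_{D'}(p)}b\le K+\rho^2+\Delta^2+2\alpha|\xi|+2\kappa\rho|X'|+2\eta M_D(p).$$

The choice of $\kappa$ and the Cauchy–Schwarz inequality give

$$(2+1/\beta)\alpha|\xi|+2\kappa\rho|X'|\le2\kappa\Delta.$$

Together with (3.8), this yields

$$\frac{H_{D'}(p)}b-\frac G{bc}\le K+\rho^2-\Gamma s^2+\Delta^2+2\kappa\Delta+2\eta M_D(p).$$

By convexity and $\eta\le1$,

$$\Delta^2+2\kappa\Delta\le\sigma\big(|\hat p_V|^2+2\kappa|\hat p_V|\big)+s\eta(2\kappa+1),\qquad M_D(p)\le\sigma M_D(\hat p)+3s.$$

In view of (3.6), inequality (3.9) will thus follow from

$$K+\rho^2-\Gamma s^2-\sigma(T^2+1)+s\eta(2\kappa+7)\le0.\tag{3.10}$$

If $K=\tau\rho^2$, then $T^2\ge\tau$ shows that the left side is at most $-\mu_3+s\eta(2\kappa+7)$. This is nonpositive by (3.4).

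For the other value of $K$, use $\eta\le\sqrt\tau\le T$ to obtain

$$|X_\perp|^2\le(\sigma T+s\eta)^2=\sigma T^2+s\eta^2-\sigma s(T-\eta)^2\le\sigma T^2-\sigma s\tau+3s\eta.$$

The left side of (3.10) is then at most

$$s-2s\alpha\gamma+s^2(\gamma^2-\Gamma)-\sigma s\tau+s\eta(2\kappa+10)
=-s\big[\sigma\mu_1+s\mu_2-\eta(2\kappa+10)\big],$$

which is again nonpositive. This proves (3.5).

Finally, apply Steps 2 and 3 with $s=0$ and $(\hat p,\hat v)=(p_j,v_j)$. Then $p=p_j$ and $G=0$, so (3.9) gives $v_j\ge H_{D'}(p_j)$. The remaining conditions on the old triples persist because $D'\subset D$. □

**Lemma 3.3** (a function behind the answers). *Suppose that finitely or countably many triples and a point $\bar p$ satisfy*

$$\ell_j(p_i)\le v_i,\qquad\ell_j(\bar p)\le0,\qquad v_j\ge b|p_j-\bar p|^2.$$

*Then some $\psi\in\mathcal G_n(b)$ with minimizer $\bar p$ has $\psi(p_j)=v_j$ and $a_j\in\partial\psi(p_j)$ for all $j$. It is polyhedral if the family is finite.*

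**Proof.** Define $\psi$ through its conjugate,

$$\psi^*(u)=\max\Big\{u\cdot\bar p,\ \sup_j\,(u\cdot p_j-v_j)\Big\}.$$

The third assumption gives $u\cdot\bar p\le\psi^*(u)\le u\cdot\bar p+|u|^2/(4b)$. Hence $\psi\in\mathcal G_n(b)$ with minimizer $\bar p$. The first two assumptions say that the $j$th affine function attains the maximum at $u=a_j$. Therefore $p_j\in\partial\psi^*(a_j)$ and $\psi(p_j)=v_j$. □

**Theorem 3.4** (finitely many proximal queries). *Let $n\ge2N+1$ and $R>0$. Consider a procedure that makes $N$ queries $(y^k,c_k)$ and returns a point $\hat y$. There is a polyhedral $\psi\in\mathcal G_n(b)$ with $|\bar p|\le R$ on which*

$$|\hat y-\bar p|\ge R\prod_{k<N}\frac1{1+2\max\{bc_k,\beta_0\}}.\tag{3.11}$$

**Proof.** Take $\tau=\sqrt5-2$, $\kappa=1+1/(2\beta_0)$ and $\eta=0$. Start with the empty record and the disc $R\mathbb B$. Answer the $k$th query by Lemma 3.2 with $\beta=\max\{bc_k,\beta_0\}$ and $\rho=\rho_*(\beta)$, as Lemma 3.1 permits.

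The final disc has positive dimension, and its radius is the right side of (3.11). It contains a point $\bar p$ at least that far from $\hat y$. Lemma 3.3 furnishes a function with minimizer $\bar p$ for which all the answers were correct. □

**Theorem 3.5** (infinitely many proximal queries). *Let $c>0$ and $0<\rho<\rho_*(bc)$. There are $n$ and $C>0$ with the following property. For every procedure whose queries $(y^k,c_k)$ have $c_k\le c$, some $\psi\in\mathcal G_n(b)$ has $|y^k-\bar p|\ge C\rho^k$ for all $k$.*

**Proof.** Let $\beta=bc$. Since $\rho_*$ is right continuous, there is $\beta'>\beta$ with $\rho_1:=\rho_*(\beta')>\rho$. Lemma 3.1 gives a triple $(\beta',\rho_1,\tau)$ with nonnegative margin. Replacing $\beta'$ by $\beta$ increases $\Gamma$, which makes $\mu_2$ and $\mu_3$ positive. After a slight increase in $\tau$, the triple $(\beta,\rho_1,\tau)$ has margin $\mu>0$. Put

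$$\kappa=1+\frac1{2\beta},\qquad\alpha=\sqrt{1-\rho_1^2},\qquad\theta=\min\Big\{\sqrt\tau,\ \frac\mu{2\kappa+10},\ \frac\alpha2\Big\}.$$

Choose $N$ with $\theta\rho_1^N/(\kappa+1)\ge\rho^N$, and let $n=2N+1$.

Queries are answered in rounds of length $N$. A round starts with a record compatible with a full-dimensional ball of radius $R$, and it uses $\eta=\theta\rho_1^NR$. The first round starts with the empty record and $R=1$. Lemma 3.2 applies $N$ times and leaves a disc $D$ of radius $R^*=\rho_1^NR$, with some center $z$.

For the next round, take

$$R_+=\frac\eta{\kappa+1},\qquad D_+=z+R_+\mathbb B,\qquad\eta_+=\theta\rho_1^NR_+\le R_+.$$

Since $2R_+\le\eta\le R^*$, we have $D_++\eta_+\mathbb B\subset D+\eta\mathbb B$. Moreover, with $t=|p-z|$ and with $H_{D_+}$ formed using $\eta_+$,

$$\frac{H_{D_+}(p)}b\le t^2+2(\kappa+1)R_+t+4R_+^2\le t^2+2\eta t+(R^*)^2\le\frac{H_D(p)}b.$$

The record is therefore compatible with $D_+$, and the next round can begin.

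The compact sets $D+\eta\mathbb B$ produced in this way are nested and shrink to a point $\bar p$, which is also the limit of the centers. Passing to the limit in (3.2) gives the assumptions of Lemma 3.3. So all the answers come from one $\psi\in\mathcal G_n(b)$.

By the choice of $N$, the radius $R_k$ in force at the $k$th query is at least $\rho^k$. The point $\bar p$ lies within $\eta\le\alpha R_k/2$ of the next disc, whose distance from $y^k$ is at least $\alpha R_k$. Hence $|y^k-\bar p|\ge\frac\alpha2\rho^k$. □

## 4 Realization in generalized nonlinear programming

The functions $\psi$ just constructed must now be placed inside problems $(P)$ with a convex model function, in such a way that the primal solutions in (1.3) reveal nothing extra. For $\delta,\nu>0$ and $x,w_1,w_2\in\mathbb R^n$, let

$$f_0(x)=\frac{\delta-\bar r}2|x|^2,\qquad F(x)=(-x,\ x/\nu),\qquad 
g(w_1,w_2)=\begin{cases}\psi^*(\nu w_2)&\text{if }w_1=0,\\ \infty&\text{otherwise.}\end{cases}\tag{4.1}$$

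**Lemma 4.1** (one subproblem is one proximal query). *Let $2b\bar r<1$ and $b'>b$. For all sufficiently small $\delta$ and $\nu$, the following hold for every $n$ and every $\psi\in\mathcal G_n(b')$.*

(a) *Problem (4.1) belongs to $\mathcal P(\bar r,b)$, with $\bar y=(\bar p,\nu\bar p)$.*

(b) *For $y=(y_1,y_2)$ and $r=\bar r+c$, the information (1.3) is determined by the answer to the proximal query $(\tilde y,\tilde c)$, where*

$$\frac1{\tilde c}=\frac1{c+\delta}+\frac{\nu^2}r,\qquad\tilde y=\tilde c\Big(\frac{y_1}{c+\delta}+\frac{\nu y_2}r\Big).$$

*Moreover, $\tilde c\le c+\delta$ and $|\tilde y-\bar p|\le(1+1/\nu)|y-\bar y|$.*

**Proof.** The function $\varphi_{\bar r}(x,u)$ is infinite unless $x=u_1$. On that subspace it equals

$$\pi(u)=\psi^*(u_1+\nu u_2)+\frac\delta2|u_1|^2+\frac{\bar r}2|u_2|^2,$$

so it is strongly convex. With $\bar y=(\bar p,\nu\bar p)$, we have

$$0\le\pi(u)-\bar y\cdot u\le\frac{|u_1+\nu u_2|^2}{4b'}+\frac\delta2|u_1|^2+\frac{\bar r}2|u_2|^2\le\frac{|u|^2}{4b}.$$

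The last inequality holds for small $\delta$ and $\nu$, because $1/(4b')$ and $\bar r/2$ are both less than $1/(4b)$. Taking conjugates gives $\widehat h(\bar y)=0$ and $\widehat h(y)\le-b|y-\bar y|^2$. Also $\partial\pi(0)=\{\bar y\}$. This proves (a).

The subproblem amounts to minimizing $\pi(u)+\frac c2|u|^2-y\cdot u$ and setting $x=u_1$. Its optimality conditions are

$$u_1=\frac{y_1-p}{c+\delta},\qquad u_2=\frac{y_2-\nu p}r,\qquad a:=u_1+\nu u_2\in\partial\psi(p).\tag{4.2}$$

Since $a=(\tilde y-p)/\tilde c$, they hold for $p=P_{\tilde c}(\tilde y)$. This determines $x$ and $\nabla_yl_r=-u$. The optimal value is then determined by $\psi^*(a)=a\cdot p-\psi(p)$.

The bound on $\tilde c$ is immediate. Finally, $\tilde y-\bar p$ is a convex combination of $y_1-\bar p$ and $(y_2-\nu\bar p)/\nu$, which gives the last bound. □

**Proof of Theorem 1.1(b).** Choose $\lambda>1$ with $\lambda^{-N}\ge1-\varepsilon$. Take $b'>b$, $\delta$ and $\nu$ so that Lemma 4.1 applies and

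$$b'(c+\delta)\le\lambda bc\quad\text{whenever }bc\ge\beta_0.$$

On the problems (4.1) with $n=2N+1$, the multiplier rule acts as a procedure making proximal queries to $\psi\in\mathcal G_n(b')$. These queries satisfy $\max\{b'\tilde c_k,\beta_0\}\le\lambda bc_k$. Let the procedure return

$$\hat y=\frac{y_1^N+\nu y_2^N}{1+\nu^2}.$$

Then $(\hat y,\nu\hat y)$ is the projection of $y^N$ on a subspace containing $\bar y$, so

$$|y^N-\bar y|\ge\sqrt{1+\nu^2}\,|\hat y-\bar p|.$$

Apply Theorem 3.4 with $b'$ and the radius $R/\sqrt{1+\nu^2}$. It gives a polyhedral $\psi$, hence a polyhedral $g$, with $|\bar y|\le R$ and

$$|y^N-\bar y|\ge R\prod_{k<N}\frac1{1+2\lambda bc_k}\ge\lambda^{-N}R\prod_{k<N}\frac1{1+2bc_k}.\qquad\square$$

**Proof of Theorem 1.2.** By right continuity of $\rho_*$, we can choose $b'$, $\delta$ and $\nu$ as in Lemma 4.1 with $\rho<\rho_*(b'(c+\delta))$. Apply Theorem 3.5, with $b'$ and $c+\delta$, to the induced queries $(\tilde y^k,\tilde c_k)$. The last inequality in Lemma 4.1(b) transfers the bound to $y^k$. □

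## 5 Sharpness of the threshold, examples and conclusions

Lemma 3.1 delivers the factor $1/(1+2\beta)$ only for $\beta\ge\beta_0$. We now show that no argument could deliver it for smaller $\beta$. The proof combines subgradient inequalities at the solution and at the preceding iterate, as in the "off-by-one" constraints of [7]. An energy of the same type was used for the heavy ball equation under quadratic growth in [1].

**Theorem 5.1** (momentum below the threshold). *Let $\psi\in\mathcal G_n(b)$ and $\beta=bc$. Suppose that $\rho\in(0,1)$, $0<w<\rho^2$ and*

$$\beta\ge B(\rho,w):=\frac{(1-w)(1-\rho)(\rho-w)}{2(\rho^2-w)}.\tag{5.1}$$

*Put $A=(1-w)(1-\rho)/(2(w+\rho))$. From any $p^{-1}$ and $q^{-1}$, the iteration*

$$y^k=(2A+1)w\,p^{k-1}+2(A+1)\rho\,q^{k-1},\qquad p^k=P_c(y^k),\qquad q^k=p^k-wp^{k-1}-\rho q^{k-1}\tag{5.2}$$

*has $|y^k-\bar p|=O(\rho^k)$. For every $\beta<\beta_0$, condition (5.1) can be met with $\rho<1/(1+2\beta)$. As $\beta\to0$, it can be met with $1-\rho=(2-\sqrt2+o(1))\sqrt\beta$.*

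**Proof.** The definition of $A$ gives $A(1+w)(1+\rho)=(A+1)(1-w)(1-\rho)$. Consequently, the two linear relations in (5.2) are preserved when a vector $z$ is added to all $y^k$ and $p^k$, and $\frac{1-w}{1+\rho}z$ is added to all $q^k$. We may therefore assume that $\bar p=0$.

Those relations can be written as

$$y^k-p^k=A(p^k+wp^{k-1})-(A+1)(q^k-\rho q^{k-1}),\qquad p^k-wp^{k-1}=q^k+\rho q^{k-1}.$$

Let $k\ge1$. Evaluate the subgradient inequality for $(y^k-p^k)/c\in\partial\psi(p^k)$ at $p^{k-1}$ and at $0$, and combine the results with weights $w$ and $1-w$. This gives

$$\begin{aligned}
c\psi(p^k)-wc\psi(p^{k-1})&\le(y^k-p^k)\cdot(p^k-wp^{k-1})\\
&=A\big(|p^k|^2-w^2|p^{k-1}|^2\big)-(A+1)\big(|q^k|^2-\rho^2|q^{k-1}|^2\big).
\end{aligned}$$

For $E_k=c\psi(p^k)-A|p^k|^2+(A+1)|q^k|^2$, it follows that

$$\rho^2E_{k-1}-E_k\ge\big[(\rho^2-w)\beta-A(\rho^2-w^2)\big]|p^{k-1}|^2.$$

The bracket is nonnegative by (5.1), which also implies $\beta>A$. Since $E_k\ge(\beta-A)|p^k|^2+|q^k|^2$, the vectors $p^k$, $q^k$ and $y^k$ are all $O(\rho^k)$.

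Now let $\beta<\beta_0$ and $\rho_1=1/(1+2\beta)$. Then $B(\rho_1,0)=\beta$, and

$$\frac{\partial}{\partial w}\log B(\rho_1,w)\Big|_{w=0}=\frac{1-\rho_1-\rho_1^2}{\rho_1^2}<0,$$

because $\rho_1>(\sqrt5-1)/2$. Thus $B(\rho_1,w)<\beta$ for small $w>0$, and (5.1) holds for some $\rho<\rho_1$.

For the last claim, take $\rho=1-t$ and $w=1-(2+\sqrt2)t$. Then $B(\rho,w)=\big(\tfrac12(1+\sqrt2)^2+o(1)\big)t^2$ as $t\to0$. □

By (2.2), iteration (5.2) is a multiplier rule on $\mathcal P(\bar r,b)$. With Theorems 1.1 and 1.2, this establishes the "if and only if" stated in the introduction.

**Example 5.2** (the shortened and traditional steps). *Let $2b\bar r<1$, $r=\bar r+c$ and $\beta=bc$, and let the minimization be exact.*

(a) *The step $r'=r-\bar r$ contracts $|y^k-\bar y|$ by the factor $1/(1+\beta)$ on $\mathcal P(\bar r,b)$. Conversely, suppose that*

$$\bar r/r<\lambda<1,\qquad\beta\lambda(1+\lambda)<1-\lambda.\tag{5.3}$$

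*Then on some problem in that class with one variable, this step has a run with $|y^k-\bar y|=\lambda^k|y^0-\bar y|>0$. Condition (5.3) holds for some $\lambda>1/(1+2\beta)$, and it holds for $\lambda=1/(2+\beta)$ when $\beta\ge1$.*

(b) *For $r\ge2\bar r$, the step $r'=r$ has a factor at most $\max\{b\bar r/\beta,\ (1-b\bar r)/(1+\beta)\}$ on that class. This is less than $1/(2+\beta)$ for all large $r$.*

**Detail.** The upper bounds are (2.1) with $t=0$ and $t=\bar r/c$. The claims about (5.3) follow by substitution, using $\bar r/r<1/(1+2\beta)$.

For the slow run, take $n=1$ in (4.1), and put

$$u_1=\Big(\frac c{1-\lambda}-c-\delta\Big)^{-1},\qquad u_2=\nu\Big(\frac c{1-\lambda}-r\Big)^{-1},\qquad a=u_1+\nu u_2.$$

Let $\psi$ be the even convex function with $\psi(0)=0$ and slope $a\lambda^k$ on $[\lambda^{k+1},\lambda^k]$ for every integer $k$. It interpolates the parabola $ap^2/(1+\lambda)$ at the points $\pm\lambda^k$, so it lies above that parabola. As $\delta,\nu\to0$,

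$$\frac a{1+\lambda}\to\frac{1-\lambda}{c\lambda(1+\lambda)}>b.$$

Hence Lemma 4.1 applies for small $\delta$ and $\nu$, with $\bar y=0$. At $y^k=\lambda^kcu/(1-\lambda)$, the conditions (4.2) are satisfied by $\lambda^ku$ and $p=\lambda^k$. The shortened step therefore leads to $y^k-c\lambda^ku=y^{k+1}$. □

**Example 5.3** (gradient methods under quadratic growth). *Let $q\in(0,1)$ and $q_0=(3-\sqrt5)/2$. Consider convex functions $\phi$ on $\mathbb R^n$ with $L$-Lipschitz gradient and a nonempty set $Z$ of minimizers, such that*

$$\phi\ge\min\phi+\frac{qL}2\operatorname{dist}^2(\cdot,Z).$$

*Consider deterministic methods that use values and gradients.*

(a) *Let $q\ge q_0$, $n\ge2N+1$ and $\operatorname{dist}(0,Z)\le R$. The least distance to $Z$ that can be guaranteed after $N$ evaluations is exactly $(1-q)^NR$. Gradient descent from $0$ with step $(2-q)/L$ attains it.*

(b) *For $q<q_0$, no method guarantees, in all dimensions, an asymptotic factor below $1-\frac12\sqrt{q/(1-q)}$ for the distance of its iterates to $Z$.*

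**Detail.** Put $c=1/L$ and $2bc=q/(1-q)$. The relation $\phi^*=\psi^*+\frac c2|\cdot|^2$ identifies these functions $\phi$ with the Moreau envelopes of the closed proper convex functions $\psi$ satisfying

$$\psi\ge\min\psi+b\operatorname{dist}^2(\cdot,Z),\qquad Z=\operatorname{argmin}\psi.$$

An evaluation of $\phi$ and $\nabla\phi$ at $y$ is equivalent to the proximal query $(y,c)$. Moreover, $1/(1+2bc)=1-q$, and $bc\ge\beta_0$ means $q\ge q_0$. Apply Lemma 2.1 and Theorems 3.4 and 3.5. □

For strongly convex functions the optimal factor is $1-\sqrt q$ [3, 20]. As $q\to0$, weakening strong convexity to quadratic growth thus at least doubles the worst-case number of evaluations needed per digit of accuracy.

**What remains open.** Below $\beta_0$ the best rate is bracketed but not determined. As $bc\to0$, its distance from $1$ lies between $(2-\sqrt2+o(1))\sqrt{bc}\approx0.586\sqrt{bc}$ and $\sqrt{bc/2}\approx0.707\sqrt{bc}$. The lower bounds for $(P)$ do not cover $2b\bar r\ge1$ or randomized rules. The model function in Theorem 1.2 is built from infinitely many affine pieces, so that theorem leaves room for faster asymptotic convergence on a fixed fully amenable problem.
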